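# CONTINUOUS CONVEX SETS, REFLEXIVITY AND EXACT DUALS FOR CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a non-constant, proper, closed convex objective function on a Banach space, and let the constraint range over the Lipschitz convex functions with non-empty feasible set. We determine when the duality gap can be closed by replacing the Lagrangian dual with another one. An exact dual with a $\sigma$-compact space of multipliers and an upper semicontinuous dual objective exists only if the Lagrangian dual is already exact, and we characterize this case by extending a condition of Ernst and Volle. An exact dual with a standard Borel space of multipliers and a Borel dual objective exists if and only if the bounded parts of the sublevel sets are weakly compact. For a continuous objective, this means that the space is reflexive.

For a continuous objective on a separable space, we also find the complexity of the set of constraints without duality gap. This set contains every constraint, or is $F_{\sigma\delta}$-complete, or is complete analytic. The last case occurs precisely in non-reflexive spaces.

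*Mathematics Subject Classification.* 49N15, 90C25, 46B10, 03E15.

*Key words and phrases.* Duality gap, exact dual, continuous convex sets, reflexivity, analytic sets.

## 1. INTRODUCTION

This article examines whether the duality gap of a convex program can always be removed by choosing a better dual. It starts from a theorem of Ernst and Volle [8, Theorem 6]. On a Euclidean space, an objective function has no gap under any consistent convex constraints exactly when its sublevel sets above the infimum are continuous in the sense of Gale and Klee [9], that is, have no boundary ray and no asymptote.

We extend this theorem to Banach spaces, and show that it also limits duals other than the Lagrangian one. For a non-constant objective outside the resulting class, no dual with finitely many multipliers and an upper semicontinuous dual objective is exact for all constraints. A sequence of multipliers suffices when the bounded parts of the sublevel sets are weakly compact.

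Our main result concerns the remaining case, which includes every non-constant continuous convex function on a non-reflexive space. There, no dual with a standard Borel space of multipliers and a Borel dual objective is exact. Every such dual fails on a program whose feasible set is a single point, prescribed in advance.

The same constructions measure the difficulty of recognizing the programs without a gap. In the last case, for instance, no countable list of Borel sufficient conditions accounts for all of them.

**1.1. Basic notions and earlier work.** Let $X$ be a real Banach space with dual $X^*$, and let $\Gamma_0(X)$ be the class of proper, lower semicontinuous convex functions on $X$. We write $[f\le r]$ for a sublevel set, $\iota_C$ for an indicator function, $g^+=\max(g,0)$ and $\mathbb N=\{1,2,\dots\}$.

*Throughout, the objective $f\in\Gamma_0(X)$ is fixed and is not constant.* We call it continuous if it is real-valued and continuous.

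For $g\in\Gamma_0(X)$ with $[g\le0]\ne\emptyset$, the primal and dual values are
$$p(g)=\inf\{f(x):g(x)\le0\},\qquad d(g)=\sup_{\lambda\ge0}\inf_X\,(f+\lambda g),$$
where $0\cdot(+\infty)=+\infty$. Both values may be infinite. The minimax theorem, applied with $\lambda\in[0,k]$, gives
$$d(g)=\sup_{k\in\mathbb N}\inf_X\,(f+kg^+). \tag{1}$$
By the same argument, a finite family of constraints has the same primal and dual values as its maximum, so one constraint is enough. It follows from (1) that
$$g^+(y_n)\to0\ \text{ and }\ \limsup f(y_n)\le r\quad\Longrightarrow\quad d(g)\le r. \tag{2}$$

There are two established responses to the possibility that $d(g)<p(g)$. One is to seek criteria which exclude it; see [3, 5, 8]. The other is to change the dual. Facial reduction [4] and Ramana's dual for semidefinite programs [14] do so in finite dimensions. In reflexive spaces, the sequential multiplier rules of Thibault [15] and of Jeyakumar, Lee and Dinh [10] require no qualification condition. In general Banach spaces, rules of this kind are formulated with nets.

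**Remark 1.** Ernst and Volle recall in [8, Remark 2] that the distance to the feasible set can serve as a penalty without gap, and object that this distance is hard to obtain from the constraints. The question is therefore whether the gap can be closed by a dual which depends on $g$ in a regular way.

Let $\mathcal G$ be the set of Lipschitz convex functions $g:X\to\mathbb R$ with $[g\le0]\ne\emptyset$. We give it the metrizable topology of uniform convergence on bounded sets, and put
$$Z_f=\{g\in\mathcal G:\ p(g)=d(g)\}.$$

A subset of a metrizable space $M$ is *analytic* if it is the projection of a Borel subset of $M\times Y$ for some Polish space $Y$. A set $Z$ is *complete* for a class if it belongs to the class, and every subset of the Cantor space in that class is the inverse image of $Z$ under a continuous map. We use two classical examples [12, §§23.A, 27.A].

* The set $P_3$ of matrices $\alpha\in\{0,1\}^{\mathbb N\times\mathbb N}$ with finitely many ones in each row is $F_{\sigma\delta}$-complete. In particular, it is not $G_{\delta\sigma}$.
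* A *tree* is a set of finite sequences of positive integers which is closed under initial segments. Trees form a compact metrizable space $\mathrm{Tr}$. A tree is *ill-founded* if it has an infinite branch, and *well-founded* otherwise. The ill-founded trees form a complete analytic set. Hence the set $\mathrm{WF}$ of well-founded trees is not analytic.

**1.2. Statement of the problem and plan of the paper.** We first specify what counts as a dual.

**Definition 1.** A *dual scheme* for $f$ consists of a set $Y$ of multipliers and a function $\Phi:\mathcal G\times Y\to[-\infty,+\infty]$ such that
$$d_\Phi(g):=\sup_{y\in Y}\Phi(g,y)\le p(g)\qquad\forall g\in\mathcal G.$$
The scheme is *exact* if equality holds for every $g\in\mathcal G$.

The scheme is *$\sigma$-compact* if $Y$ is a union of compact spaces $Y_n$, $n\in\mathbb N$, and $\Phi$ is upper semicontinuous on each $\mathcal G\times Y_n$. It is *Borel* if $Y$ is a standard Borel space and $\Phi$ is measurable for the product $\sigma$-algebra.

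Dual constraints are expressed by the value $-\infty$. Neither concavity nor dual attainment is required.

The $\sigma$-compact schemes include all schemes of the form $\Phi(g,y)=\inf_x\Lambda(x,g(x),y)$ with $\Lambda(x,\cdot,\cdot)$ upper semicontinuous, where $y$ ranges over $\mathbb R^n$ or over a dual Banach space with its weak\* topology. Thus they include the usual augmented and nonlinear Lagrangians. When $X$ is separable, a Borel scheme may use arbitrary sequences of scalars, points and functionals as multipliers.

**Definition 2.** A vector $v$, possibly zero, is an *asymptotic direction* of $f$ if it is the weak limit of $x_n/\|x_n\|$ for a sequence with $\|x_n\|\to\infty$ and $\sup_nf(x_n)<+\infty$. Put $f_v(x)=\inf_{s\ge0}f(x+sv)$. We consider two conditions.

**(W)** The intersection of each sublevel set of $f$ with each closed ball is weakly compact.

**(A)** For every asymptotic direction $v$, the function $f_v$ is identically equal to $\inf_Xf$.

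Theorems 3–5 give the following classification.

| Objective | Exact duals | The set $Z_f$ |
|---|---|---|
| (W) and (A) | the Lagrangian dual | $\mathcal G$ |
| (W), not (A) | a sequence of multipliers, but no $\sigma$-compact scheme | $F_{\sigma\delta}$-complete, if $f$ is continuous |
| not (W) | no $\sigma$-compact scheme and no Borel scheme | not Borel; complete analytic, if $X$ is separable |

The positive statements are elementary. The substance lies in the converses, which rest on two families of constraints constructed in Section 2. Section 3 proves the classification and applies it to infinite linear programs and to sequential multiplier rules. The Appendix proves a lemma needed for the second family.

**Remark 2.** The closest results we know for the last row belong to Banach space theory. Kaufman [11] proved that every separable non-reflexive space has an equivalent norm whose norm-attaining functionals form a non-Borel set. This already implies that convex *feasibility* is not a Borel property in such spaces. Ostrovskii [13] constructed, in the dual of every non-reflexive space, convex sets whose weak\* closure requires any prescribed countable successor number of derivations.

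Coding by trees is a standard device in this subject, and we use it too. Here the objective is arbitrary and given in advance, a feasible point is known, and the dual value must be kept constant while the primal value varies.

## 2. ASYMPTOTIC DIRECTIONS AND WEAK COMPACTNESS FOR CLOSED CONVEX FUNCTIONS

Let $v$ be an asymptotic direction, defined by a sequence $(x_n)$. For $s\ge0$, the points $x+s(x_n-x)/\|x_n\|$ converge weakly to $x+sv$. Convexity and weak lower semicontinuity give
$$f(x+sv)\le f(x)\qquad\forall x\in X,\ s\ge0. \tag{3}$$
Thus $f_v$ is a convex minorant of $f$, constant on every line of direction $v$.

**Remark 3.** In a Euclidean space, (W) is automatic, and (A) says that every direction of recession is an *ia*-direction in the terminology of [8]. In infinite dimensions, (A) also excludes $v=0$, because $f_0=f$ is not constant. Related conditions underlie the well-positioned sets of [1] and the slice-continuous sets of [7].

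**Proposition 1.** *If (W) and (A) hold, then $p(g)=d(g)$ for every $g\in\Gamma_0(X)$ with $[g\le0]\ne\emptyset$.*

*Proof of Proposition 1.* Suppose that $d(g)<\rho<p(g)$. By (1), there are points $x_k$ with
$$f(x_k)+kg^+(x_k)<\rho.$$
Since $f$ has a continuous affine minorant, $g^+(x_k)\le C(1+\|x_k\|)/k$ for some constant $C$.

If $(x_k)$ has a bounded subsequence, (W) supplies a weak cluster point $x$ of that subsequence. Then $f(x)\le\rho$ and $g(x)\le0$, which is impossible. Hence $\|x_k\|\to\infty$.

Fix $c\in\operatorname{dom}f$. For large $k$, the points $c+(x_k-c)/\|x_k\|$ lie in a bounded part of a sublevel set. By (W) and the Eberlein–Šmulian theorem, we may assume that $x_k/\|x_k\|$ converges weakly to an asymptotic direction $v$. If $g(a)\le0$ and $s\ge0$, then
$$g(a+sv)\le\liminf_k\, g\Big(a+s\,\frac{x_k-a}{\|x_k\|}\Big)\le\lim_k\frac{s\,g^+(x_k)}{\|x_k\|}=0 .$$
Therefore $p(g)\le f_v(a)=\inf_Xf\le d(g)$, a contradiction. □

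Without (A), we allow one multiplier for each ball. For $\mathbf k=(k_n)\in\mathbb N^{\mathbb N}$, put
$$\Psi(g,\mathbf k)=\inf_{n\in\mathbb N}\ \inf_{\|x\|\le n}\big(f(x)+k_ng^+(x)\big). \tag{4}$$
This defines a Borel scheme, which is even upper semicontinuous on $\mathcal G\times\mathbb N^{\mathbb N}$. The next statement is an elementary counterpart of the sequential rules of [10, 15].

**Proposition 2.** *If (W) holds, then $\Psi$ is exact.*

*Proof of Proposition 2.* Fix a real $\rho<p(g)$. For each $n$, there is $k_n$ such that $f+k_ng^+\ge\rho$ on the ball of radius $n$. Otherwise, the bounded case of the preceding proof would produce a feasible point with $f\le\rho$. Thus $\Psi(g,\mathbf k)\ge\rho$. □

**2.1. Objective functions which fail condition (A).**

**Lemma 1.** *Let $v$ be an asymptotic direction, $c\in\operatorname{dom}f$, and $u\in X^*$ with $\langle u,v\rangle=0$. There are a sequence $(y_n)$ and $w\in X^*$ such that*
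$$\langle u,y_n\rangle\to\langle u,c\rangle,\qquad\langle w,y_n\rangle\to+\infty,\qquad\limsup f(y_n)\le f_v(c).$$
*If $v\ne0$, one may take $y_n=c+nv$.*

*Proof of Lemma 1.* If $v\neq0$, use (3) and any $w$ with $\langle w,v\rangle=1$.

If $v=0$, the defining sequence satisfies $\langle u,x_n\rangle=o(\|x_n\|)$. Put
$$\theta_n=\big(\|x_n\|(1+|\langle u,x_n\rangle|)\big)^{-1/2},\qquad y_n=c+\theta_n(x_n-c).$$
Then $\theta_n\to0$, $\theta_n\langle u,x_n\rangle\to0$ and $\|y_n\|\to\infty$. Convexity gives $\limsup f(y_n)\le f(c)$. By the uniform boundedness principle, some functional tends to $+\infty$ along a subsequence of $(y_n)$, and we keep that subsequence. □

The next two constructions use linear inequalities whose slopes tend to zero, in the manner of the semi-infinite example of Duffin and Karlovitz [6].

**Proposition 3.** *If (A) fails, there are $g\in\mathcal G$ and a sequence $(y_n)$ with $g^+(y_n)\to0$ and $\limsup f(y_n)<p(g)$.*

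*Proof of Proposition 3.* Choose an asymptotic direction $v$, points $a,c$ and a real number $\rho$ with $f(c)<\rho<f_v(a)$.

If $v\ne0$, then $c-a\notin\mathbb Rv$, since $f_v(c)\ne f_v(a)$. Take $u\in X^*$ with $\langle u,v\rangle=0$ and $\langle u,c-a\rangle=1$, and let $D=[a,c]+\mathbb R_+v$.

If $v=0$, separate $a$ from $[f\le\rho]$ to obtain $u$ with $\langle u,\cdot-a\rangle>0$ on that set, and let $D=X$.

In both cases, $\varphi=\langle u,\cdot-a\rangle$ satisfies
$$f\ge\rho\quad\text{on }D\cap[\varphi\le0].$$
Lemma 1 provides $w$ and a sequence $(y_n)$ in $D$. Put $\psi=\langle w,\cdot-a\rangle$ and
$$g=\operatorname{dist}(\cdot,D)+\sum_{j\ge1}2^{-j}\,(\varphi-\psi/j)^+ .$$
The feasible set contains $a$ and lies in $D\cap[\varphi\le0]$, so $p(g)\ge\rho$. Since $\varphi(y_n)$ is bounded and $\psi(y_n)\to+\infty$, dominated convergence gives $g(y_n)\to0$. Finally, $\limsup f(y_n)\le f(c)<\rho$. □

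**Theorem 1.** *Suppose that $f$ is continuous and that (A) fails. There are a real number $r$ and a continuous map $\alpha\mapsto g_\alpha$ from $\{0,1\}^{\mathbb N\times\mathbb N}$ to $\mathcal G$ such that the $g_\alpha$ have a common feasible point, $d(g_\alpha)=r$ for every $\alpha$, and*
$$p(g_\alpha)=r\iff\alpha\in P_3 .$$

*Proof of Theorem 1.* Choose an asymptotic direction $v$ and a point $b$ with $r:=f_v(b)>\inf_Xf$. The convex function $f_v$ is majorized by $f$ and finite at $b$, so it is real-valued and continuous.

Let $u\in\partial f_v(b)$. Then $\langle u,v\rangle=0$, and $u\ne0$ because $b$ does not minimize $f_v$. Choose $a$ with $\langle u,a-b\rangle=1$, and apply Lemma 1 with $c=b$. The affine functions $\varphi=\langle u,a-\cdot\rangle$ and $\psi=\langle w,\cdot-a\rangle$ vanish at $a$, and
$$f\ge r+1-\varphi,\qquad\varphi(y_n)\to1,\qquad\psi(y_n)\to+\infty,\qquad\limsup f(y_n)\le r. \tag{5}$$
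Define
$$g_\alpha=(\varphi-1)^++\sum_{m,j\ge1}2^{-m-j}\,\alpha(m,j)\Big(\varphi-1+\frac1m-\frac\psi j\Big)^+ .$$
These Lipschitz convex functions vanish at $a$ and depend continuously on $\alpha$. By (5), $f+g_\alpha\ge r$ and $g_\alpha(y_n)\to0$. Hence $d(g_\alpha)=r$.

Suppose that row $m$ of $\alpha$ contains infinitely many ones. A feasible point then satisfies $\varphi\le1-1/m+\psi/j$ for infinitely many $j$, and thus $\varphi\le1-1/m$. It follows that $p(g_\alpha)\ge r+1/m$.

Suppose now that $\alpha\in P_3$. Fix $0<\tau<\tau'<1$ and put $z_n=a+\tau(y_n-a)$. For large $n$, we have $\varphi(z_n)\le\tau'$ and $\psi(z_n)\ge0$. So the first term of $g_\alpha$, and all terms with $1/m\le1-\tau'$, vanish at $z_n$. Only finitely many other terms have $\alpha(m,j)=1$, and they vanish for large $n$ because $\psi(z_n)\to+\infty$.

Thus $z_n$ is eventually feasible, and convexity gives $p(g_\alpha)\le(1-\tau)f(a)+\tau r$. Let $\tau$ tend to $1$. □

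**2.2. Objective functions which fail condition (W).** The following lemma, proved in the Appendix, will fix the dual value.

**Lemma 2.** *If (W) fails, there are a continuous affine function $\ell\le f$, a real number $r$, a point $a$, and a bounded sequence $(y_n)$ without weak cluster points, such that*
$$f(a)>r,\qquad\ell(a)\ge r,\qquad\ell(y_n)\ge r,\qquad f(y_n)\to r .$$

**Theorem 2.** *Let $a\in X$, let $r<f(a)$ be real, and let $(y_n)$ be a bounded sequence without weak cluster points such that $\limsup f(y_n)\le r$. There are a bounded closed convex set $F\ni a$ and a norm-continuous map $T\mapsto w_T$ from $\mathrm{Tr}$ to $X^*$ for which the constraints*
$$g_T=\operatorname{dist}(\cdot,F)+\langle w_T,\cdot-a\rangle$$
*have the following properties.*

*i) If $T$ is well-founded, then $[g_T\le0]=\{a\}$.*

*ii) If $T$ is ill-founded, then $p(g_T)\le r$.*

*iii) For every $T$, some sequence $(z_m)$ satisfies $g_T(z_m)\to0$ and $\limsup f(z_m)\le r$.*

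*iv) If $a$, $r$ and $(y_n)$ are those of Lemma 2, then $d(g_T)=r$ for every $T$.*

*Proof of Theorem 2.* The idea is to distribute mass over the nodes of a tree so that every node with positive mass has a successor with positive mass.

• *Step 1: a copy of the simplex of $\ell_1$.* Discard finitely many terms so that $\sup_nf(y_n)<f(a)$. Then $a$ is outside the closed convex hull of the $y_n$. Writing $e_n=y_n-a$, we obtain $t\in X^*$ with $\langle t,e_n\rangle\ge1$ for all $n$.

By the Kadets–Pełczyński theorem [2, Theorem 1.5.6], a bounded set which is bounded away from zero and is not relatively weakly compact contains a basic sequence. After an injective relabelling, we may therefore assume that $(e_n)$ is basic. Its coordinate functionals extend to elements $e_n^*\in X^*$ with norms bounded by some constant $M$. Put
$$\Delta=\Big\{\mu\in\ell_1:\ \mu\ge0,\ \sum_n\mu_n\le1\Big\},\qquad J(\mu)=a+\sum_n\mu_ne_n .$$

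We claim that $J$ maps closed subsets of $\Delta$ to closed subsets of $X$. Suppose that $\mu^k\in\Delta$ and $J(\mu^k)\to x$. Since $(e_n)$ is basic, $x-a=\sum_n\mu_ne_n$ with $\mu_n=\lim_k\mu^k_n$. In particular, $\mu\in\Delta$. Applying $t$ gives
$$\sum_n\mu_n^k\langle t,e_n\rangle\longrightarrow\sum_n\mu_n\langle t,e_n\rangle .$$
All terms are non-negative and converge individually. Scheffé's lemma yields $\sum_n|\mu^k_n-\mu_n|\langle t,e_n\rangle\to0$. Hence $\mu^k\to\mu$ in $\ell_1$, which proves the claim.

• *Step 2: the constraints.* Fix a bijection $(m,\sigma)\mapsto n(m,\sigma)$ onto $\mathbb N$, where $m\in\mathbb N$ and $\sigma$ is a finite, possibly empty, sequence of positive integers. We use $(m,\sigma)$ as a subscript in place of $n(m,\sigma)$. Note that
$$n_m:=\min_\sigma n(m,\sigma)\to\infty .$$
Let $F$ be the image under $J$ of the set of $\mu\in\Delta$ satisfying
$$\mu_{m,\sigma}\le2\sum_{j\ge1}\mu_{m,\sigma j}\qquad\forall\,m,\sigma, \tag{6}$$
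where $\sigma j$ denotes $\sigma$ followed by $j$. The set $F$ is bounded and convex, it contains $a$, and it is closed by Step 1. Define
$$w_T=\frac1{2M}\sum_{m\ge1}\ \sum_{\sigma\notin T}2^{-n(m,\sigma)}e^*_{m,\sigma}.$$
This functional depends norm-continuously on $T$, and $\|w_T\|\le\frac12$. Since $\langle w_T,\cdot-a\rangle\ge0$ on $F$, we have
$$g_T\ge\tfrac12\operatorname{dist}(\cdot,F). \tag{7}$$
Consequently, the feasible points are exactly the points $J(\mu)\in F$ with $\mu_{m,\sigma}=0$ whenever $\sigma\notin T$.

• *Step 3: the values.* Let $J(\mu)\ne a$ be feasible. Some $\mu_{m,\sigma}$ is positive. By (6), we can extend $\sigma$ indefinitely, one term at a time, keeping the coordinate positive. All these extensions belong to $T$, so $T$ is ill-founded. This proves $i)$.

For $\beta\in\mathbb N^{\mathbb N}$, let $\beta|k$ be its initial segment of length $k$, and put
$$z_{m,\beta}=\sum_{k\ge0}2^{-k-1}\,y_{m,\beta|k}.$$
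Its coefficients sum to one and satisfy (6), so $z_{m,\beta}\in F$. Convexity and lower semicontinuity of $f$, together with the definition of $w_T$, give
$$f(z_{m,\beta})\le\sup_{n\ge n_m}f(y_n),\qquad0\le g_T(z_{m,\beta})\le\frac{2^{-n_m}}{2M}.$$
Any fixed $\beta$ now proves $iii)$. If $\beta$ is a branch of $T$, every $z_{m,\beta}$ is feasible, which proves $ii)$.

Finally, with the data of Lemma 2, we have $\ell\ge r$ on $F$. If $L$ is a Lipschitz constant of $\ell$, then (7) gives
$$f+2Lg_T\ge\ell+L\operatorname{dist}(\cdot,F)\ge r .$$
Thus $d(g_T)\ge r$. The opposite inequality follows from $iii)$ and (2). □

## 3. EXISTENCE OF EXACT DUALS AND APPLICATIONS

We first show that an increasing convex rescaling of the constraint removes any advantage that a $\sigma$-compact scheme may have over the Lagrangian dual.

**Proposition 4.** *Let $g\in\mathcal G$ and $r\in\mathbb R$, and suppose that $g^+(y_n)\to0$ and $\limsup f(y_n)\le r$ for some sequence $(y_n)$. For every $\sigma$-compact scheme $\Phi$, there is $\tilde g\in\mathcal G$ with the same feasible set as $g$ and with $d_\Phi(\tilde g)\le r$.*

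*Proof of Proposition 4.* For $\omega\in\{0,1\}^{\mathbb N}$, put
$$g_\omega=\sum_{j\ge1}\omega_j2^{-j}(g-1/j)^+ .$$
This defines a continuous map into $\mathcal G$. If $\omega$ has infinitely many ones, then $[g_\omega\le0]=[g\le0]$. If it has finitely many, then $y_n$ is eventually feasible for $g_\omega$, so $d_\Phi(g_\omega)\le p(g_\omega)\le r$.

For $n\in\mathbb N$ and rational $q>r$, consider the set
$$\{\omega:\ \Phi(g_\omega,y)\ge q\ \text{ for some }y\in Y_n\}.$$
It is closed, by upper semicontinuity and the compactness of $Y_n$. It misses the dense set of finitely supported sequences, so it is nowhere dense. By Baire's theorem, some $\omega$ with infinitely many ones avoids all these sets. Take $\tilde g=g_\omega$. □

**Theorem 3.** *Let $f\in\Gamma_0(X)$ be non-constant. The following statements are equivalent.*

*i) Conditions (W) and (A) hold.*

*ii) $p(g)=d(g)$ for every $g\in\Gamma_0(X)$ with $[g\le0]\ne\emptyset$.*

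*iii) There is an exact $\sigma$-compact scheme for $f$.*

*Proof of Theorem 3.* $i)\Rightarrow ii)$ is Proposition 1. $ii)\Rightarrow iii)$ holds because the Lagrangian dual is a $\sigma$-compact scheme.

$iii)\Rightarrow i)$ Suppose that $i)$ fails. Then the hypothesis of Proposition 4 holds for some $g$ and some $r<p(g)$. If (A) fails, this is Proposition 3. If (W) fails, it follows from Lemma 2 and Theorem 2, applied to a well-founded tree. For any $\sigma$-compact scheme, we obtain $d_\Phi(\tilde g)\le r<p(g)=p(\tilde g)$. □

We can now prove the main result.

**Theorem 4.** *Let $f\in\Gamma_0(X)$ be non-constant. The following statements are equivalent.*

*i) Condition (W) holds.*

*ii) The scheme $\Psi$ defined by (4) is exact.*

*iii) There is an exact Borel scheme for $f$.*

*iv) The function $p$ is Borel on $\mathcal G$.*

*Suppose that they fail. Then, for every Borel scheme $\Phi$, every $a\in X$ and every real $r$ with $\inf_Xf<r<f(a)$, there is $g\in\mathcal G$ such that*
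$$[g\le0]=\{a\}\qquad\text{and}\qquad d_\Phi(g)\le r .$$

Thus, when (W) fails, a Borel scheme guarantees nothing beyond the trivial bound $\inf_Xf$, even if the feasible set is a prescribed point.

*Proof of Theorem 4.* $i)\Rightarrow ii)$ is Proposition 2, and $ii)\Rightarrow iii)$ is immediate.

$i)\Rightarrow iv)$ Let $K_{n,q}=\{x:\|x\|\le n,\ f(x)\le q\}$. By weak compactness, $K_{n,q}$ meets $[g\le0]$ if and only if $\inf_{K_{n,q}}g\le0$. This is a closed condition on $g$. Taking the union over $n\in\mathbb N$ and rational $q<\rho$, we find that
$$\{g\in\mathcal G:\ p(g)<\rho\}\ \text{ is }F_\sigma\qquad\forall\rho\in\mathbb R. \tag{8}$$

$iv)\Rightarrow iii)$ Take a one-point space of multipliers and $\Phi=p$.

It remains to prove the last assertion under the assumption that (W) fails; this also gives $iii)\Rightarrow i)$. By the Eberlein–Šmulian theorem, some sublevel set contains a bounded sequence $(x_n)$ without weak cluster points. Choose $c$ with $f(c)<r$. For small $\theta>0$, the points $y_n=c+\theta(x_n-c)$ lie in $[f\le r]$, so Theorem 2 applies. The set
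$$E=\{T\in\mathrm{Tr}:\ d_\Phi(g_T)>r\}$$
is the projection of the Borel set $\{(T,y):\Phi(g_T,y)>r\}$. Hence $E$ is analytic.

Weak duality and Theorem 2 $ii)$ give $E\subset\mathrm{WF}$. Since $\mathrm{WF}$ is not analytic, there is a well-founded tree $T\notin E$. The constraint $g_T$ has the required properties. □

**Corollary 1.** *A non-constant continuous convex function on a Banach space $X$ has an exact Borel scheme if and only if $X$ is reflexive.*

*Proof of Corollary 1.* Some sublevel set contains a ball. Therefore (W) is equivalent to the weak compactness of closed balls. □

**Remark 4.** Taking $f=\|\cdot-x\|$ shows that, in a non-reflexive space, $\operatorname{dist}(x,[g\le0])$ is not a Borel function of $g$. This gives a precise form to the objection recalled in Remark 1.

Theorems 3 and 4 concern duals that must work for all constraints in $\mathcal G$. They do not exclude exact duals for structured classes, such as that of [14]. Theorem 3 also leaves room for duals which are not upper semicontinuous in the data, such as those using a minimal face.

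In $\ell_1$, the obstruction already appears for linear programs.

**Example 1.** For a tree $T$, consider the problem of minimizing $-\sum\mu_{m,\sigma}$ over $\mu\in\Delta$, subject to (6) and to
$$\sum_{m\ge1}\sum_{\sigma\notin T}2^{-n(m,\sigma)}\mu_{m,\sigma}\le0 .$$
The origin is feasible, the feasible set is bounded, and only the last inequality depends on $T$. By Step 3 of the proof of Theorem 2, the value is $0$ for well-founded trees and $-1$ for the others. It therefore cannot be written as $\sup_{y\in Y}\Phi(T,y)$ with $Y$ standard Borel and $\Phi$ Borel.

We turn to the problem, raised in [8, §1.1], of characterizing the programs without a gap.

**Theorem 5.** *Let $f\in\Gamma_0(X)$ be non-constant.*

*a) If (W) and (A) hold, then $Z_f=\mathcal G$.*

*b) If (W) holds and (A) fails, then $Z_f$ is a proper $F_{\sigma\delta}$ subset of $\mathcal G$. It is $F_{\sigma\delta}$-complete when $f$ is continuous.*

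*c) If (W) fails, then $Z_f$ is not Borel. It is complete analytic when $X$ is separable.*

*Proof of Theorem 5.* Point $a)$ is Proposition 1.

$b)$ By (1), $d$ is a countable supremum of upper semicontinuous functions, so each set $\{d>q\}$ is $F_\sigma$. We have
$$Z_f=\bigcap_{q<q',\ q,q'\in\mathbb Q}\big(\{d>q\}\cup\{p<q'\}\big).$$
Together with (8), this shows that $Z_f$ is $F_{\sigma\delta}$. It is a proper subset by Proposition 3 and (2). If $f$ is continuous, Theorem 1 expresses $P_3$ as a continuous inverse image of $Z_f$.

$c)$ Apply Theorem 2 to the data of Lemma 2. Then $g_T\in Z_f$ if and only if $T$ is ill-founded, so $Z_f$ is not Borel. If $X$ is separable, $Z_f$ is the projection of the Borel set
$$\Big\{\big(g,(x_n)\big)\in\mathcal G\times X^{\mathbb N}:\ g(x_n)\le0\ \ \forall n,\quad\inf_nf(x_n)\le d(g)\Big\}.$$
It is thus analytic, and complete analytic. □

**Remark 5.** Case $b)$ contains every non-zero linear objective on $\mathbb R^n$, $n\ge2$. For such an objective, no countable family of $G_\delta$ sufficient conditions covers $Z_f$. Slater's condition is an example of an open sufficient condition.

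The completeness assertion in $b)$ can fail without continuity. If $f$ is an indicator function satisfying (W), then $Z_f=\{d>0\}\cup\{p<1\}$ is $F_\sigma$.

Our last application concerns sequential multiplier rules. Let $X$ be separable and $f$ continuous. For $g\in\mathcal G$, put
$$K_0(g)=\{(u,c)\in X^*\times\mathbb R:\ u+c\le f+kg^+\ \text{ on }X\text{ for some }k\in\mathbb N\}.$$
Let $K_{\gamma+1}(g)$ consist of the weak\* limits of sequences in $K_\gamma(g)$, and take unions at limit ordinals. Define
$$d_\gamma(g)=\sup\{c:\ (0,c)\in K_\gamma(g)\}.$$
All the pairs so obtained define affine minorants of $f$ on the feasible set. Hence
$$d=d_0\le d_1\le\dots\le d_\gamma\le\dots\le p .$$

**Theorem 6.** *Let $X$ be separable, and let $f$ be continuous, convex and non-constant.*

*i) For each $g\in\mathcal G$, there is a countable ordinal $\gamma$ with $d_\gamma(g)=p(g)$. If $X$ is reflexive, one may take $\gamma=1$.*

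*ii) If $X$ is not reflexive, then for each countable ordinal $\gamma$ there is $g\in\mathcal G$, with a one-point feasible set, such that $d_\gamma(g)=d(g)<p(g)$.*

Point $i)$ rests on Banach's classical argument for weak\* derived sets. Point $ii)$ is a counterpart of [13] for programs with a prescribed objective.

*Proof of Theorem 6.* $i)$ The sets $K_\gamma=K_\gamma(g)$ are convex. Let $B_n$ be the closed ball of radius $n$ in $X^*\times\mathbb R$, which is weak\* compact and metrizable. Weak\* convergent sequences are bounded, so
$$K_{\gamma+1}=\bigcup_n\overline{K_\gamma\cap B_n}^{\,w^*}.$$
For each $n$, these closures increase with $\gamma$, and therefore become constant at a countable ordinal. Thus $K_{\gamma+1}=K_\gamma$ for some countable $\gamma$. By the Krein–Šmulian theorem, this $K_\gamma$ is the weak\* closure of $K_0$. If $X$ is reflexive, that closure is the norm closure, so it equals $K_1$.

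Up to the sign of $c$, the set $K_0$ is the increasing union of the epigraphs of the conjugates $(f+kg^+)^*$. Its weak\* closure is the epigraph of the conjugate of the proper function
$$\sup_k\,(f+kg^+)=f+\iota_{[g\le0]}.$$
The closure therefore contains $(0,c)$ for every real $c\le p(g)$.

$ii)$ Apply Theorem 2 to the data of Lemma 2. With its weak\* Borel structure, $X^*$ is a standard Borel space, and weak\* convergence of a sequence to a given functional is a Borel relation. Consider
$$\mathcal K_\gamma=\{(T,u,c):\ (u,c)\in K_\gamma(g_T)\}.$$
The set $\mathcal K_0$ is a countable union of closed sets. Analytic sets are stable under countable unions, countable intersections and projections. By transfinite induction, $\mathcal K_\gamma$ is analytic for every countable $\gamma$.

It follows that $\{T:d_\gamma(g_T)>r\}$ is an analytic subset of $\mathrm{WF}$. For a well-founded tree outside this subset, $d_\gamma(g_T)=d(g_T)=r<f(a)=p(g_T)$. □

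## 4. APPENDIX

This appendix proves Lemma 2. Let $h=f^{**}$ be the biconjugate of $f$ on $X^{**}$. It is proper and weak\* lower semicontinuous, and it agrees with $f$ on $X$. We use the following standard facts; see [17, Chapters 2 and 3].

* The epigraph of the biconjugate of a function in $\Gamma_0(X)$ is the weak\* closure of the epigraph of that function.
* Let $B_R$ be the closed ball of radius $R$ in $X$. If its interior meets $\operatorname{dom}f$, then $(f+\iota_{B_R})^*$ is the infimal convolution of $f^*$ and $R\|\cdot\|$. Hence $(f+\iota_{B_R})^{**}$ agrees with $h$ on the ball of radius $R$ in $X^{**}$.
* The Brøndsted–Rockafellar theorem, applied to $f^*$ on $X^*$, reads as follows. If $\xi_1\in\partial_\varepsilon f^*(u_1)$ and $\lambda>0$, there are $u\in X^*$ and $\xi\in\partial f^*(u)\subset X^{**}$ with $\|u-u_1\|\le\lambda$ and $\|\xi-\xi_1\|\le\varepsilon/\lambda$.

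*Proof of Lemma 2.* Since (W) fails, a bounded part $K$ of some sublevel set has a point $\xi_0\in X^{**}\setminus X$ in its weak\* closure. In particular, $h(\xi_0)$ is finite.

We first find $\xi\in X^{**}\setminus X$, $u\in X^*$ and $a\in X$ such that, with $\ell=u-f^*(u)$,
$$r:=h(\xi)=\langle\xi,u\rangle-f^*(u),\qquad f(a)>r,\qquad\ell(a)\ge r. \tag{9}$$

• *Case a): $h(\xi_0)=\inf_Xf$.* Take $\xi=\xi_0$ and $u=0$, so that $\ell\equiv r$. Since $f$ is not constant, there is a point $a$ with $f(a)>r$.

• *Case b): $h(\xi_0)>f(c)$ for some $c\in X$.* By lower semicontinuity, there are $\tau\in(0,1)$ and $\delta>0$ such that $\xi_1=c+\tau(\xi_0-c)$ satisfies $h(\xi_1)>f(c)+\delta$. Moreover, $\xi_1\notin X$ and $h(\xi_1)<+\infty$.

For $\varepsilon>0$, choose $u_1$ with $\langle\xi_1,u_1\rangle-f^*(u_1)\ge h(\xi_1)-\varepsilon$, that is, $\xi_1\in\partial_\varepsilon f^*(u_1)$. Apply the Brøndsted–Rockafellar theorem with $\lambda=1+\|u_1\|$. We obtain $\xi\in\partial f^*(u)$ with
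$$\|\xi-\xi_1\|\le\varepsilon,\qquad|\langle\xi-\xi_1,u\rangle|\le2\varepsilon .$$
The equality in (9) expresses that $\xi\in\partial f^*(u)$. For small $\varepsilon$, we have $\xi\notin X$ and $r=h(\xi)>f(c)+\delta$. Then
$$\langle\xi-c,u\rangle=r-\ell(c)\ge r-f(c)>\delta .$$
Since $\xi_0-\xi_1=\frac{1-\tau}{\tau}(\xi_1-c)$, it follows that
$$\langle\xi_0-\xi,u\rangle\ge\frac{1-\tau}{\tau}(\delta-2\varepsilon)-2\varepsilon,$$
which is positive for small $\varepsilon$. As $\xi_0$ lies in the weak\* closure of $K$, some $a\in K$ satisfies $\ell(a)>r$. This proves (9), with the additional information that $r<\ell(a)\le f(a)<+\infty$.

We now construct the sequence, following Whitley's proof of the Eberlein–Šmulian theorem [16]. Choose $R>\|\xi\|$ so large that the interior of $B_R$ meets $\operatorname{dom}f$. The pair $(\xi,r)$ belongs to the weak\* closure of the epigraph of $f+\iota_{B_R}$.

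We can therefore choose inductively increasing finite subsets $U_n$ of the unit ball of $X^*$, and points $y_n\in B_R$, such that

* $\max_{u'\in U_n}|\langle\zeta,u'\rangle|\ge\frac12\|\zeta\|$ for every $\zeta\in\operatorname{span}\{\xi,y_1,\dots,y_{n-1}\}$;
* $f(y_n)\le r+1/n$, and $|\langle\xi-y_n,u'\rangle|\le1/n$ for every $u'\in U_n\cup\{u\}$.

Suppose that $x\in X$ is a weak cluster point of $(y_n)$. Then $\xi-x$ lies in the closed linear span of $\xi$ and the $y_n$, and it vanishes on $\bigcup_nU_n$. The first property forces $\xi=x$, which is impossible. So $(y_n)$ has no weak cluster point.

In case a), $r\le f(y_n)\le r+1/n$, and the proof is complete.

In case b), we have $\ell(y_n)\ge r-1/n$. Put
$$\theta_n=\frac1{1+n(\ell(a)-r)},\qquad y_n'=(1-\theta_n)y_n+\theta_na .$$
Then $\|y_n'-y_n\|\to0$, so $(y_n')$ is bounded and has no weak cluster point. Finally,
$$r\le\ell(y_n')\le f(y_n')\le(1-\theta_n)(r+1/n)+\theta_nf(a)\longrightarrow r .$$
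The sequence $(y_n')$ has all the required properties. □
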